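# From Random Walks to Shortest Paths: An Axiomatic Classification of Single-Target Medial Centralities

Claude

*Autonomous unpublished manuscript*

## Abstract

Medial centralities usually assume that information follows either shortest paths or a random walk. We ask which measures are compatible with what these two models have in common. We work with non-negative measures on directed multigraphs with one target node, the setting of Kośny and Skibski. We consider eight axioms, four of them new, that hold for both Betweenness and Random Walk Betweenness, and prove that the measures satisfying them form exactly a one-parameter family. Its members count the visits of a continuous-time random walk conditioned to arrive before an exponential deadline, and its two ends are the two classic measures. We also prove an impossibility theorem. Under three axioms satisfied by Random Walk Betweenness, invariance under reversing the graph forces every intermediary off the shortest paths to have centrality zero. We determine all the values that intermediaries can receive under these four axioms.

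## 1 Introduction

A medial centrality scores a node by the traffic it carries between other nodes, so it rests on a model of how traffic moves. Betweenness [11] and Stress [22] use shortest paths, and Random Walk Betweenness [4] uses a random walk. Both models are often considered unrealistic, and many measures have been designed to lie between them [2, 10, 14, 15]. A practitioner must now choose an interpolation as well as its parameter.

Kośny and Skibski [16] brought the axiomatic method to this area. For networks with one target they found four axioms common to the three classic measures. They then characterized each measure by adding axioms specific to its model: Symmetry and Direct Link Domination for shortest paths, and Edge Swap and Edge Multiplication for the random walk. These results describe each model once it has been chosen. They leave open what else the shared properties allow, and whether shortest paths can be derived without an axiom that prefers a direct link to a detour.

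We address both questions. To the four common axioms we add four more, each satisfied by both Betweenness and Random Walk Betweenness:

- *Delivery*: all traffic arrives.
- *Self-Loop*: a self-loop affects no other node.
- *Sibling Swap*: two equally placed nodes may exchange links without affecting others.
- *Forwarding*: a node treats the traffic it receives like its own.

None of the eight axioms mentions distances or probabilities.

Our main result (Theorem 1) is that the non-negative measures satisfying these axioms form exactly one family, indexed by $c\in[0,\infty]$. A path gets the weight $\prod 1/(\deg(x)+c)$, with one factor for each node $x$ that it leaves. We call these measures *Deadline Betweenness*. Random Walk Betweenness is the case $c=0$ and Betweenness is the case $c=\infty$. Thus the axioms single out one interpolation, and any one of the four model-specific axioms of [16] then selects an end of it (Corollary 1).

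Our second result (Theorem 2) shows that much less is needed to force shortest paths. Node Redirect, Self-Loop, Symmetry and the irrelevance of the target's outgoing edges imply that only intermediaries on shortest paths get credit. We find all possible values of this credit. With Additivity and Target Proxy, only one function of the number of shortest paths remains free (Theorem 3).

| Axiom | Stress | Betweenness | Deadline, $0<c<\infty$ | Random Walk |
|---|:-:|:-:|:-:|:-:|
| Locality, Additivity, Node Redirect, Target Proxy | ✓ | ✓ | ✓ | ✓ |
| Self-Loop, Sibling Swap, No Target Outlet | ✓ | ✓ | ✓ | ✓ |
| Delivery, Forwarding | ✗ | ✓ | ✓ | ✓ |
| Symmetry, Direct Link Domination | ✓ | ✓ | ✗ | ✗ |
| Edge Swap, Edge Multiplication | ✗ | ✗ | ✗ | ✓ |

*Table 1: Axioms satisfied by the measures.*

### 1.1 Related Work

The closest work is [16], whose setting we use. Node Redirect, Edge Swap and Edge Multiplication originate in the axiomatization of PageRank by Wąs and Skibski [23]. Boldi and Vigna [5] test Betweenness against axioms without characterizing it. Bloch, Jackson and Tebaldi [3] axiomatize the aggregation of node statistics that are given in advance.

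The ingredients of Deadline Betweenness are known. Conditioning a killed walk on arrival underlies randomized shortest paths [2, 15] and the conditional currents of Gurfinkel and Rikvold [14], with other survival probabilities. The regularized Laplacian appears in Chebotarev's forest distances [8] and in beta current flow centrality [1]. Böttcher and Porter [6] damp a continuous-time betweenness exponentially. Our contribution is the characterization. We know of no earlier derivation of such an interpolation from axioms on graph operations.

The proof of Theorem 1 derives Luce's choice rule [17], in the lexicographic form familiar from conditional probability systems [18]. It is related in spirit to the axiomatization of dynamic logit choice by Fudenberg and Strzalecki [13], where menus are penalized by a power of their size. The proof of Theorem 2 uses the state splittings of symbolic dynamics [24] and state elimination from automata theory [21].

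## 2 Preliminaries

Graphs are finite directed multigraphs $G=(V,E)$, possibly with self-loops. We write $m_{xy}$ for the number of edges $(x,y)$ and $\deg(x)$ for the out-degree. Paths may repeat nodes. The number of shortest paths from $s$ to $t$ is $\sigma_{s,t}$, and $\sigma_{s,t}(v)$ of them contain $v$. Distinct nodes $u,v$ are *out-twins* if $m_{uw}=m_{vw}$ for all $w$. *In-twins* are out-twins of the reversed graph.

### 2.1 Our Setting

Let $\mathcal G_t$ be the class of graphs in which every node has a path to the *target* $t$. Weights $b:V\to\mathbb R_{\ge0}$ say how much each node sends, and $\mathbb 1^s$ is the unit weight on $s$. A *route* is a path that ends in $t$ and does not visit $t$ earlier. The only route from $t$ is empty.

The *sum* of two weighted graphs unites their nodes and adds their edges and weights. *Merging* $u$ into $v$ identifies the two nodes, keeps all edges and adds the weights. *Redirecting* $u$ into $v$ deletes all outgoing edges of $u$ and then merges $u$ into $v$. This is the definition of [23]. In [16] the self-loops of $u$ are kept; deleting them ensures that no out-degree changes.

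A *copy* of $v$ is a new out-twin of $v$, with weight zero unless stated otherwise.

### 2.2 Centralities

A *t-centrality* $F$ assigns a number $F^t_v(G,b)\ge0$ to every target $t$, graph $G\in\mathcal G_t$, weights $b$ and node $v$. The t-Stress and t-Betweenness Centralities are

$$S^t_v(G,b)=\sum_s b(s)\,\sigma_{s,t}(v),\qquad B^t_v(G,b)=\sum_s b(s)\,\frac{\sigma_{s,t}(v)}{\sigma_{s,t}}.$$

In t-Random Walk Betweenness, $RWB^t_v$, the coefficient of $b(s)$ is the expected number of visits to $v$ by the uniform random walk from $s$, stopped at $t$.

**Definition 1.** For $c\in[0,\infty)$ and a route $\pi$, let

$$w_c(\pi)=\prod_{(x,y)\in\pi}\frac1{\deg(x)+c}.$$

Let $h_c(s)$ be the total weight of the routes from $s$, and let $n_v(\pi)$ be the number of visits of $\pi$ to $v$, endpoints included. The *t-Deadline Betweenness* with rate $c$ is

$$DB^{t,c}_v(G,b)=\sum_s b(s)\sum_{\pi\text{ from }s}\frac{w_c(\pi)}{h_c(s)}\,n_v(\pi).$$

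We also set $DB^{t,\infty}=B^t$.

Suppose that a packet crosses each outgoing edge of its current node at rate 1 and expires at rate $c$. Then $w_c(\pi)$ is the probability that it arrives along $\pi$. So the measure counts visits conditionally on arrival.

Clearly $DB^{t,0}=RWB^t$, and the sums converge because $w_c\le w_0$. As $c\to\infty$, a route of length $k$ has weight $(1+o(1))c^{-k}$, and never more than $c^{-k}$. The number of such routes is at most exponential in $k$. Hence $DB^{t,c}\to B^t$.

The measure can be computed with one matrix inversion. Let $L$ be the out-degree Laplacian without the row and column of $t$, and let $Q=(L+cI)^{-1}$. For $s,v\ne t$ we have $h_c(s)=\sum_xQ_{sx}m_{xt}$ and

$$DB^{t,c}_v(G,\mathbb 1^s)=Q_{sv}\,(\deg(v)+c)\,h_c(v)/h_c(s).$$

**Example 1.** Take the edges $(s,u),(u,t),(v,w),(w,t)$, three edges $(s,v)$, and $b=\mathbb 1^s$. Node $u$ has centrality $(1+c)/(4+c)$ and node $v$ has centrality $3/(4+c)$. The three long routes prevail for $c<2$, and the short route prevails for $c>2$.

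## 3 Axiomatization of t-Deadline Betweenness

Every axiom is required for all $t$, all $G\in\mathcal G_t$ and all $b$.

### 3.1 Common Axioms

The first four axioms are those of [16].

**Axiom 1 (Locality).** If $G,G'\in\mathcal G_t$ share only the node $t$, then every node $w\ne t$ of $G$ has centrality $F^t_w(G,b)$ in $(G,b)+(G',b')$, and $t$ has centrality $F^t_t(G,b)+F^t_t(G',b')$.

**Axiom 2 (Additivity).** $F^t_w(G,b+b')=F^t_w(G,b)+F^t_w(G,b')$ for every $w$.

**Axiom 3 (Node Redirect).** If $u,v\neq t$ are out-twins, then redirecting $u$ into $v$ gives $v$ the centrality $F^t_u(G,b)+F^t_v(G,b)$ and changes no other centrality.

**Axiom 4 (Target Proxy).** Let $v\ne t$ and $b(t)=0$, and let $(v,t)$ be the only edge leaving $v$ and the only edge entering $t$. If $(G',b')$ results from merging $t$ into $v$, then $F^v_w(G',b')=F^t_w(G,b)$ for every $w\ne t$.

### 3.2 New Axioms

**Axiom 5 (Delivery).** $F^t_t(G,b)=\sum_s b(s)$.

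**Axiom 6 (Self-Loop).** Adding a self-loop at $v$ does not change the centrality of any node other than $v$.

**Axiom 7 (Sibling Swap).** Let $u,v\ne t$ be distinct nodes with weight zero and equal out-degrees. Suppose that each has exactly one incoming edge, and that both these edges start in the same node $x\notin\{u,v\}$. Then replacing edges $(u,u'),(v,v')$ by $(u,v'),(v,u')$ does not change the centrality of any node other than $u$ and $v$.

**Axiom 8 (Forwarding).** Let $s\ne t$ have no incoming edge and no edge to $t$, and let it be the only direct predecessor of each of its direct successors. Put $b'(u)=F^t_u(G,b)$ for these successors and $b'(u)=b(u)$ for other nodes. Then $F^t_w(G-s,b')=F^t_w(G,b)$ for every $w\ne s$.

*Delivery* says that packets are neither lost nor duplicated. *Self-Loop* says that a page linking to itself may change its own score, but no other.

*Sibling Swap* concerns two equally large groups of links reached from one page. For the rest of the network, it does not matter which group a link belongs to. It is a much restricted relative of Edge Swap, and unlike Edge Swap it holds for shortest paths.

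*Forwarding* says that a pure sender can be removed once its successors take over the traffic they received from it. It expresses that routing has no memory.

**Theorem 1.** *A t-centrality satisfies Locality, Additivity, Node Redirect, Target Proxy, Delivery, Self-Loop, Sibling Swap and Forwarding if and only if it is t-Deadline Betweenness for some $c\in[0,\infty]$. The rate $c$ is unique and does not depend on the graph or the target.*

*Sketch of the proof.* The full proof is in Appendix A. Forwarding shows that the measure counts the visits of some Markov chain (Lemma 4). We find its transition probabilities by attaching test sources to the graph. Self-Loop lets us equalize out-degrees, so that Sibling Swap can regroup the edges two steps away from a test source (Lemma 5). It follows that edges are chosen according to levels and values attached to their ends (Lemma 6). Either all nodes have one level and the values satisfy a Laplacian equation, or the levels order the nodes by their distance to the target (Lemma 7). The first case gives a finite rate and the second gives Betweenness. ∎

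Each new axiom is needed, since each measure below lies outside the family and satisfies the other seven axioms.

- *Delivery:* the zero measure.
- *Self-Loop:* randomized shortest path betweenness with unit costs [15], which replaces $1/(\deg(x)+c)$ by $\theta/\deg(x)$, where $0<\theta<1$.
- *Sibling Swap:* Load Centrality (see [7]), where a packet chooses uniformly among the edges that bring it closer to $t$.
- *Forwarding:* the average of $B^t$ and $RWB^t$.

### 3.3 The Two Ends of the Family

We recall the model-specific axioms of [16].

**Axiom 9 (Symmetry).** If the reverse $G'$ of $G$ belongs to $\mathcal G_s$, then $F^s_w(G',\mathbb 1^t)=F^t_w(G,\mathbb 1^s)$ for every $w$.

The other three say that an operation changes no centrality:

- *Direct Link Domination:* deleting an edge $(v,u)$ with $u\ne t$, when $(v,t)$ is an edge.
- *Edge Multiplication:* multiplying all outgoing edges of a node by a positive integer.
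- *Edge Swap:* exchanging the ends of edges that leave two non-target nodes with equal centralities and out-degrees, provided the graph stays in $\mathcal G_t$.

**Corollary 1.** *Let $F$ satisfy Axioms 1–8. Each of Symmetry and Direct Link Domination holds if and only if $F$ is t-Betweenness. Each of Edge Multiplication and Edge Swap holds if and only if $F$ is t-Random Walk Betweenness.*

## 4 Axiomatization of Shortest-Path Centralities

Symmetry forces shortest paths even without Delivery, Forwarding and Sibling Swap. We use one more property of all the measures in Table 1. It appears as a lemma in [16].

**Axiom 10 (No Target Outlet).** Deleting an outgoing edge of $t$ changes no centrality.

**Theorem 2.** *Let a t-centrality $F$ satisfy Node Redirect, Self-Loop, No Target Outlet and Symmetry. Then there is a function $\varphi:\mathbb N_+^3\to\mathbb R_{\ge0}$, symmetric in its first two arguments, such that for every $G\in\mathcal G_t$ and all distinct nodes $s,v,t$,*

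$$F^t_v(G,\mathbb 1^s)=\begin{cases}\varphi(\mathrm{dist}_{s,v},\mathrm{dist}_{v,t},\sigma_{s,t})\cdot\sigma_{s,t}(v)&\text{if }\sigma_{s,t}(v)>0,\\ 0&\text{otherwise.}\end{cases}$$

*Conversely, every such $\varphi$ arises from an additive t-centrality satisfying the four axioms.*

*Sketch of the proof.* The full proof is in Appendix B. Splitting nodes in both directions and changing self-loops lets us eliminate any intermediary, even one on cycles, without affecting the remaining nodes (Lemma 10). A self-loop at the source turns each path into itself and a longer one. This can be repeated indefinitely, so non-negativity forces longer paths to be worthless (Lemma 13). Nodes on cycles are compared with an out-twin of the source that has centrality zero (Lemmas 12 and 14). ∎

The choice $\varphi(i,j,k)=1/k$ gives Betweenness and $\varphi=1$ gives Stress. The bounded-distance and length-scaled variants of Betweenness [7] are also of this form.

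Theorem 2 is an impossibility result. Consider a measure that satisfies Self-Loop and No Target Outlet and ever credits an intermediary off the shortest paths. It must violate Symmetry or Node Redirect. Random Walk Betweenness violates only the first, and Flow Betweenness [12] only the second. In particular, Newman's current-flow measure [19] has no extension to directed graphs that satisfies all four axioms.

**Theorem 3.** *A t-centrality satisfies Additivity, Node Redirect, Target Proxy, Self-Loop, No Target Outlet and Symmetry if and only if, for some $\lambda:\mathbb N_+\to\mathbb R_{\ge0}$,*

$$F^t_v(G,b)=\sum_s b(s)\,\lambda(\sigma_{s,t})\,\frac{\sigma_{s,t}(v)}{\sigma_{s,t}}\qquad\text{for all }t,G,b,v.$$

The proof is in Appendix C. The Atom axioms of [16] fix the values on $k$ parallel edges. They select $\lambda(k)=1$, which is Betweenness, or $\lambda(k)=k$, which is Stress.

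## 5 Conclusions

Eight axioms shared by the shortest-path and random-walk models leave exactly one parameter free, and the two models are its extreme values. Under three of the shared properties, Symmetry confines the credit of intermediaries to shortest paths.

Our results concern directed multigraphs with one target, and the proofs use this freedom. A classification within simple or undirected graphs would need other operations. It is also open which measures satisfy Axioms 1–7. They include all finite mixtures of Deadline Betweenness measures.

## A Proof of Theorem 1

### A.1 t-Deadline Betweenness ⇒ Axioms

**Lemma 1.** *For every $c\in[0,\infty]$, t-Deadline Betweenness satisfies Axioms 1–8.*

*Proof.* First let $c<\infty$. Additivity and Delivery are immediate. Locality holds because a route cannot pass through $t$.

*Node Redirect.* The outgoing edges of each node correspond one-to-one to those of its image after redirecting. This gives a weight-preserving bijection between the routes from a node and the routes from its image. Visits to either twin become visits to the combined node.

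*Target Proxy.* The routes from $s\ne t$ are the routes to $v$ followed by $(v,t)$. The extra factor $1/(1+c)$ cancels in the normalization.

*Self-Loop.* A loop at $t$ is never used. Let $v\neq t$ have out-degree $k$. The new routes arise from the old ones by inserting any number of turns of the loop at each visit to $v$. Since $\sum_{j\ge0}(k+1+c)^{-j-1}=1/(k+c)$, the routes arising from $\pi$ have total weight $w_c(\pi)$. They visit every other node as often as $\pi$ does.

*Sibling Swap.* A route that starts outside $\{u,v\}$ enters these nodes only from $x$. Replace each segment $x,u,u'$ that uses the swapped edge by $x,v,u'$, and likewise $x,v,v'$ by $x,u,v'$. This bijection preserves weights and visits to other nodes. It also shows that the new graph is in $\mathcal G_t$.

*Forwarding.* A successor $u$ of $s$ is visited only as the start of a route or as the second node of a route from $s$. So its centrality is $b(u)$ plus $b(s)$ times the probability that the first step from $s$ goes to $u$. Given that step, the remainder is distributed as a route from $u$.

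Each instance of an axiom is a polynomial identity in finitely many values $DB^{t,c}_w(\cdot,\mathbb 1^s)$. It therefore passes to the limit $c\to\infty$. ∎

### A.2 Axioms ⇒ t-Deadline Betweenness

**Lemma 2 (Anonymity [16]).** *Under Node Redirect, renaming a non-target node changes no centrality.*

*Proof.* Add a copy $v'$ of $v$ with no incoming edges. Redirecting $v'$ into $v$ gives the original graph, and redirecting $v$ into $v'$ gives the renamed one. ∎

From now on in this subsection, $F$ satisfies Axioms 1–8. It is additive and non-negative, hence linear in $b$ [9].

The *padded graph* $G^+$ has a new target $r$ of weight zero. The outgoing edges of $t$ are made to start in $r$, and one edge $(t,r)$ is added.

**Lemma 3 (Basic Properties).**

1. *$F^t_w(G,\mathbb 1^t)$ is $1$ for $w=t$ and $0$ otherwise.*
2. *$F^r_w(G^+,b)=F^t_w(G,b)$ for every node $w$ of $G$.*
3. *If $x\ne t$ has no incoming edges, then $F^t_x(G,b)=b(x)$. If also $b(x)=0$, then deleting $x$ changes no other centrality.*

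*Proof.* (1) Write $(G,\mathbb 1^t)$ as the sum of $(G,0)$ and a single node. Apply Locality, linearity and Delivery.

(2) Merging $r$ into $t$ gives $G$ with an extra loop at $t$. Apply Target Proxy, and then Self-Loop for $w\neq t$ and Delivery for $w=t$.

(3) Add a node $x_0$ with one edge to $x$, and move the weight of $x$ to $x_0$. Let $\mu$ be the new centrality of $x$. Forwarding at $x_0$ gives back $G$, with $\mu$ as both the weight and the centrality of $x$. By Delivery, $\mu=b(x)$.

Now let $b(x)=0$. By (2) we may assume that $x$ has no edge to the target. Make each outgoing edge of $x$ lead to a new copy of its end. Forwarding then deletes $x$, and by Delivery the copies receive weight zero. Redirecting the copies into their originals gives $G$ before this deletion and $G-x$ after it. Node Redirect completes the proof. ∎

Fix $G=(V,E)\in\mathcal G_t$ and pad it twice, obtaining a graph $H$ with edges $(t,t_1),(t_1,r)$ and target $r$.

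A *menu* is a non-empty finite multiset of non-target nodes of $H$. Sums over menus count multiplicities, and we write $q(C)=\sum_{y\in C}q(y)$. For $x\in V$, let $A_x$ be the menu of the ends of the outgoing edges of $x$ in $H$.

A *probe* for a menu $A$ consists of a new node, the *head*, and one copy of each entry of $A$, called a *tip*. The head has one edge to each tip. Attach the probe to $H$ and make the head the only source, with weight 1. By Forwarding and Delivery, the centralities of the tips sum to 1. By Lemma 2, tips copying the same node $y$ have the same centrality, which we denote by $p(y\mid A)$.

**Lemma 4 (Routing).** *Define matrices on $V$ by $\Phi_{xw}=F^t_w(G,\mathbb 1^x)$, by $P_{xy}=m_{xy}\,p(y\mid A_x)$ for $x\ne t$, and by $P_{ty}=0$. Then $t$ is reachable from every node along positive entries of $P$, and $\Phi=\sum_{k\ge0}P^k$.*

*Proof.* Let $x\ne t$ and attach a probe for $A_x$. Let $N_w$ be the total centrality of $w$ and the tips copying $w$. Applying Forwarding and then redirecting the tips into their originals gives $N_w=(P\Phi)_{xw}$.

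If we redirect the tips first, the head becomes an out-twin of $x$. Its centrality is 1 by Lemma 3. Redirecting it into $x$ gives $\Phi_{xw}=I_{xw}+N_w$.

With Lemma 3(1), this shows $(I-P)\Phi=I$. If $t$ were unreachable from some node, the nodes reachable from it would form a closed stochastic block of $P$, and $I-P$ would be singular. So $t$ is reachable, the series converges [20], and its sum is $\Phi$. ∎

Fix $n>\max_{x\in V}|A_x|$, so that $n\ge2$. Complete each menu $A_x$ to size $n$ by setting

$$\bar A_x=A_x+(n-|A_x|)\cdot\{x\}.$$

Let $M$ be a menu of size at least $n$. A function $q\ge0$ on its elements is *compatible with $M$* if $q(y)=q(C)\,p(y\mid C)$ for every submenu $C\subseteq M$ of size $n$ and every $y\in C$.

**Lemma 5 (Two-Level Probe).** *For every menu $R$ over $V$ there is a function $q_R$, compatible with $\sum_{x\in R}\bar A_x$, such that $p(x\mid R)=q_R(\bar A_x)$ for all $x\in R$.*

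*Proof.* Attach a probe for $R$. For a tip $x'$ copying $x$, perform three steps:

1. Add $n-|A_x|$ self-loops at $x'$.
2. Create a copy $x''$ of $x'$, and make the edge from the head lead to $x''$.
3. Delete the self-loops at $x'$, and redirect $x'$ into its out-twin $x$.

The outgoing edges of $x''$ now lead to the entries of $\bar A_x$. By Self-Loop and Node Redirect, the other successors of the head have kept their centralities. The centralities of all its successors sum to 1 before and after the three steps. Hence $x''$ has centrality $p(x\mid R)$.

Do this for every tip, and call the resulting nodes *middle nodes*. Next, make every outgoing edge of a middle node lead to a new copy of its end, called a *leaf*. The middle nodes keep their centralities, and each is now the head of a probe of size $n$.

Consider any graph of this shape, and a middle node with centrality $\mu$ that heads a probe for $C$. We claim that each of its leaves copying $y$ has centrality

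$$\mu\cdot p(y\mid C).\tag{1}$$

Indeed, Forwarding removes the top head and gives each middle node its centrality as weight. By linearity we may treat these sources separately. For one source, Lemma 3(3) deletes the other middle nodes and then their leaves, which have centrality zero. What remains is a single probe.

By Sibling Swap, we can divide the leaves among the middle nodes into arbitrary groups of size $n$ without changing the centrality of any leaf. Two leaves copying the same node $y$ can be put in one group. By (1) they have the same centrality, which we call $q_R(y)$. Summing (1) over a group gives $\mu=q_R(C)$. Every submenu of size $n$ can be made a group, so $q_R$ is compatible. The original grouping gives $p(x\mid R)=q_R(\bar A_x)$. ∎

**Lemma 6 (Levels and Values).** *There are levels $\ell:V\to\{0,1,\dots\}$, with minimum $0$, and values $h:V\to\mathbb R_{>0}$ with the following properties. For a menu $A$ over $V$, let $\ell(A)$ be the least level of its entries, and let $h^*(A)$ be the total value of the entries at that level.*

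1. *$p(y\mid A)=h(y)/h^*(A)$ if $\ell(y)=\ell(A)$, and $p(y\mid A)=0$ otherwise.*
2. *For $x,y\ne t$, the differences $\ell(x)-\ell(y)$ and $\ell(\bar A_x)-\ell(\bar A_y)$ have the same sign. If both vanish, then $h(x)/h(y)=h^*(\bar A_x)/h^*(\bar A_y)$.*

*Proof.* We first show that two non-zero functions $q,q'$ compatible with the same menu are proportional. Choose $y,y'$ with $q(y)>0$ and $q'(y')>0$, and a submenu $C$ of size $n$ containing both. On $C$, both functions are positive multiples of $p(\cdot\mid C)$, so $q'(y)>0$. For any other element $u$, a submenu containing $y$ and $u$ now gives $q(u)/q(y)=q'(u)/q'(y)$.

Let $R,R'$ be menus over $V$ that both contain distinct nodes $x,y$. The restrictions of $q_R$ and $q_{R'}$ are compatible with $\bar A_x+\bar A_y$, so they are proportional or one is zero. By Lemma 5,

$$p(x\mid R)\,p(y\mid R')=p(y\mid R)\,p(x\mid R').\tag{2}$$

Put $U_0=V$. Give every $x\in U_i$ with $p(x\mid U_i)>0$ the level $i$ and the value $p(x\mid U_i)$, and let $U_{i+1}$ be the rest of $U_i$. Equation (2), applied to $A$ and $U_{\ell(A)}$, gives part 1.

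For distinct $x,y\ne t$, the menu $M=\bar A_x+\bar A_y$ is over $V$. By part 1, $p(\cdot\mid M)$ is compatible with $M$. So is $q_{\{x,y\}}$, and both sum to 1 over $M$. They are therefore equal, and

$$p(x\mid\{x,y\})=\sum_{u\in\bar A_x}p(u\mid M).$$

Evaluating both sides by part 1 gives part 2. ∎

A *companion* of a loopless node $x\ne t$ is a node $x^\circ\neq t$ with edges to the entries of $A_x$, one self-loop, and no other incident edges. By Lemma 3(3) and Self-Loop, adding a companion of weight zero changes no existing centrality.

**Lemma 7 (Two Cases).** *Suppose that $V\ne\{t\}$ and that every non-target node of $G$ has a self-loop or a companion. Then one of the following holds.*

*(I) There is a real number $c$ such that for all $x\ne t$ and all $y$,*

$$\sum_u m_{xu}h(u)=(\deg(x)+c)\,h(x),\qquad P_{xy}=\frac{m_{xy}\,h(y)}{(\deg(x)+c)\,h(x)}.\tag{3}$$

*(II) $F^t(G,b)=B^t(G,b)$ for all $b$.*

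*Proof.* We first show that $\ell(A_x)\le\ell(x)$ for $x\neq t$. This is clear if $x$ has a self-loop. Otherwise, attach a probe for $\{x,x^\circ\}$. Redirect the tip of $x^\circ$ into $x^\circ$, and delete the loop at $x^\circ$. The tip of $x$ keeps its centrality. The result is a probe for $\{x,x\}$ attached to $H-x^\circ$, so this centrality is $1/2$. Hence $\ell(x)=\ell(x^\circ)$. By Lemma 4, the chain $P$ leaves $x^\circ$ with positive probability. So $\ell(A_x)\le\ell(x^\circ)$, as claimed.

It follows that $\ell(\bar A_x)=\ell(A_x)$, and that levels never increase along positive entries of $P$. By Lemma 4, $\ell(t)=0$. Fix a node $a\ne t$ with an edge to $t$, so that $\ell(A_a)=0$.

*Suppose that $\ell(a)=0$.* By Lemma 6(2), every $x\neq t$ with $\ell(A_x)=0$ has level 0. By induction on the distance to $t$, all levels are 0. Then $h^*(\bar A_x)/h(x)$ does not depend on $x\ne t$. Writing this constant as $n+c$ gives (3).

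*Suppose that $\ell(a)>0$.* We show by induction on $k$ that the nodes at distance $k$ from $t$ share one level, and that all farther nodes have higher levels. For $k=0$, Lemma 6(2) gives $\ell(x)\ge\ell(a)>0$ for all $x\ne t$. Assume the claim for $k$. Then $\ell(A_x)$ is the same for all $x$ at distance $k+1$, and is higher for all farther $x$. Lemma 6(2) gives the claim for $k+1$.

Thus the entries of least level in $\bar A_x$ are exactly those one step closer to $t$ than $x$. The number $\sigma_{x,t}$ is the sum of $\sigma_{y,t}$ over these entries. By Lemma 6(2) and induction, $h(x)$ is proportional to $\sigma_{x,t}$ among the nodes at each fixed distance. So the chain uses each edge $(x,y)$ that leads closer to $t$ with probability $\sigma_{y,t}/\sigma_{x,t}$. Every shortest route from $s$ then has probability $1/\sigma_{s,t}$, and Lemma 4 gives (II). ∎

**Lemma 8.** *$F$ is t-Deadline Betweenness for exactly one $c\in[0,\infty]$.*

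*Proof.* Let $T$ be the graph with edges $(s,t),(s,v),(v,t)$, and let $\theta_t=F^t_v(T,\mathbb 1^s)$. Given $G\in\mathcal G_t$, attach $T$ at $t$, add companions, and apply Lemma 7. By Locality and the remark on companions, the enlarged graph determines the centralities in both $G$ and $T$.

In case (II), $\theta_t=0$. In case (I), $(1+c)h(v)=h(t)$, so $c>-1$ and $\theta_t=1/(2+c)$. Hence the case and the number $c$ are the same for all $G$. In case (II) we have $F^t=DB^{t,\infty}$.

Consider case (I). Take for $G$ the directed cycle on $x_1,\dots,x_k$ with one extra edge $(x_k,t)$. By (3),

$$(2+c)\,h(x_k)=h(x_1)+h(t)>(1+c)^{1-k}h(x_k).$$

If $c<0$, this fails for large $k$. So $c\ge0$.

For any $G$, both $h/h(t)$ and $h_c$ solve the linear equations in (3) and equal 1 at $t$. The solution is unique, because the matrix $m_{xy}/(\deg(x)+c)$ on $V-\{t\}$ is dominated by that of the absorbed random walk and so has spectral radius below 1. By (3), the probability of a route $\pi$ from $s$ telescopes to $w_c(\pi)/h_c(s)$. Lemma 4 now gives $F^t=DB^{t,c}$.

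In both cases $\theta_t=1/(2+c)$, which determines $c$. Finally, pad $T$ with any other target $r$. This preserves the value of $v$ under $F$ and under every Deadline Betweenness. So the targets $t$ and $r$ have the same rate. ∎

### A.3 Proof of Corollary 1

The two classic measures satisfy their respective axioms [16]. For the converses, we evaluate $DB^{t,c}$ on four graphs, taking limits for $c=\infty$.

- *Direct Link Domination.* It requires the value $1/(2+c)$ of $v$ in $T$ to be zero, so $c=\infty$.
- *Symmetry.* Double the edge $(v,t)$ of $T$. The odds of passing through $v$ are $2/(2+c)$, and in the reversed graph they are $2/(1+c)$. So $c=\infty$.
- *Edge Multiplication.* Take the paths $s,u,t$ and $s,v,t$. Doubling $(v,t)$ changes the odds of $v$ from 1 to $2(1+c)/(2+c)$. So $c=0$.
- *Edge Swap.* Take two edges $(u,t)$, two edges $(v,y)$, one edge $(y,t)$, and $b=\mathbb 1^u+\mathbb 1^v$. Swapping an edge of $u$ with an edge of $v$ changes the centrality of $y$ from 1 to $2/(2+c)$. So $c=0$. ∎

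## B Proof of Theorem 2

### B.1 Formula ⇒ Axioms

**Lemma 9.** *Extend $\varphi$ symmetrically and non-negatively to zero distances, and define $F$ by the formula of Theorem 2 for all $s,v,t$, linearly in $b$. Then $F$ satisfies the four axioms.*

*Proof.* The bijection used for Node Redirect in Lemma 1 preserves the lengths of routes and the positions on them. Shortest routes use no self-loops and no outgoing edges of $t$. Reversal exchanges the two distances and preserves the counts. ∎

### B.2 Axioms ⇒ Formula

Let $F$ satisfy the four axioms, and write $f_v$ for $F^t_v(\cdot,\mathbb 1^s)$.

A *network* is a graph with $s\ne t$ in which $s$ has no incoming edge, $t$ has no outgoing edge, and every node lies on a path from $s$ to $t$. Nodes other than $s,t$ are *inner*. The reverse of a network is a network. By Symmetry, every statement about networks therefore has a *mirror* version. In particular, inner in-twins can be combined, and by Lemma 2 the names of nodes do not matter.

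The *type* of a network is $\tau=(d,\sigma,\rho)$, where $d=\mathrm{dist}_{s,t}$ and $\sigma=\sigma_{s,t}$. If $d=1$, then $\rho$ is the number of paths of length 2 from $s$ to $t$, modulo $\sigma$. Otherwise $\rho=0$.

We declare some nodes *main*, including $s$ and $t$, so that every other node has one incoming and one outgoing edge. The edges then decompose into *chains*, that is, paths between main nodes with no main node inside. A chain from a node to itself is *closed*. We record the chains between two main nodes by the polynomial $\sum z^{\text{length}}$.

**Lemma 10 (Chain Rules).** *Each operation below turns a network into a network. Operations 1, 3 and 4 concern an inner main node $x$ and preserve the centralities of all other main nodes.*

1. *(Split) Divide the chains entering $x$ into two non-empty classes. Replace $x$ by nodes $x_1,x_2$ that receive these classes, and give each a copy of every chain leaving $x$. Then $f_x=f_{x_1}+f_{x_2}$.*
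2. *(Absorb) Given a chain of length at least 2, add or delete a longer chain with the same start and end. All main nodes keep their centralities.*
3. *(Closed Chain) Add or delete a closed chain at $x$.*
4. *(Eliminate) Delete the closed chains at $x$. Then replace $x$ and its chains by one chain, of the total length, for each pair of an entering and a leaving chain.*
5. *(Delay) Multiply by $1+z$ all polynomials of chains leaving $s$. All main nodes other than $s$ keep their centralities.*

*Proof.* (1) The two copies of a chain leaving $x$ have the same end. Combine them node by node, starting from that end, using Node Redirect. Then $x_1$ and $x_2$ are out-twins, and combining them restores the network.

(2) Let the given chain have length $k\ge2$, and declare a node $a$ inside it main. Add a loop at $a$. Split $a$ into $a_1$, which receives the chain, and $a_2$, which receives the loop. Delete the loop at $a_2$, and apply the mirror split to $a_1$. The chain has become two chains, of lengths $k$ and $k+1$.

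Longer chains follow by induction. To add one of length $j+1>k+1$, add one of length $j$, use it to add one of length $j+1$, and delete it again. All steps are reversible.

(3) Length 1 is Self-Loop. Consider a closed chain $x,y,x$. By Self-Loop we may assume that $x$ and $y$ have exactly one loop each. Using Node Redirect, replace $x$ by out-twins $x_0,x_1$, where $x_1$ receives the loop and the edge from $y$, and $x_0$ receives all other incoming edges.

Now $x_1$ and $y$ each have one incoming edge from each of $x_0,x_1,y$, so they are in-twins. Combining them leaves $x_1$ with two loops and one edge from $x_0$. Delete one of these loops. Then $x_0$ and $x_1$ are out-twins, and combining them gives $x$ without the closed chain.

For a longer closed chain, add a closed chain of length 2, apply (2), and delete the chain of length 2.

(4) Apply (3). Then use (1) and its mirror until every piece of $x$ has one entering and one leaving chain.

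(5) Add a loop at $s$. Create a copy $s'$ of $s$ with no incoming edges, and move the weight to $s'$. As in (1), give $s'$ its own copies of the chains leaving $s$. This is a network with source $s'$. Eliminate its inner node $s$. ∎

Splitting, eliminating and delaying preserve the type. Eliminating also preserves the distances and the numbers of shortest paths between the remaining main nodes. It creates no cycle through a main node that had none.

A *bundle* is a network whose only main nodes are $s$ and $t$. It is given by a polynomial $W\ne0$. We may *mark* one of its chains of length at least 2.

**Lemma 11 (Reduction).** *Take two bundles of the same type, either both unmarked or with marked chains of equal length. They can be brought to a common bundle by two operations:*

*(α) replacing $W$ by $(1+z)W$, keeping the mark;*

*(β) deleting an unmarked chain that is longer than another unmarked chain of length at least 2.*

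*Proof.* Apply (α) twice. There are now $\kappa\ge2$ chains of length $d+1$, and at least one is unmarked. Delete all longer unmarked chains. What remains is $\sigma z^d+\kappa z^{d+1}$, together with the marked chain if that is longer. One more application of (α), followed by deletions, increases $\kappa$ by $\sigma$.

If $d=1$ or $\sigma=1$, the two values of $\kappa$ are congruent modulo $\sigma$, and we are done. Otherwise there is an unmarked chain of length $d\ge2$, and all longer unmarked chains can be deleted. ∎

Let $N(X,K,Y,D)$ be the network with main nodes $s,v,t$ that has chains $X$ from $s$ to $v$, closed chains $K$ at $v$, chains $Y$ from $v$ to $t$, and chains $D$ from $s$ to $t$. Let $\psi(X,K,Y,D)$ be the centrality of $v$ in it.

**Lemma 12 (Source Twin).** *If $K,D\ne0$ and the polynomial $D$ has degree at least that of $K$, then $\psi(K,K,D,D)=0$.*

*Proof.* First, $f_s$ depends only on the type of a network. To see this, eliminate all inner nodes and use Lemma 11, performing (α) by the mirror of Delay.

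In $N(K,K,D,D)$, combine the matching chains leaving $s$ and $v$, starting from their ends. Then redirect $v$ into its out-twin $s$. We obtain the bundle $D$ with closed chains $K$ at $s$, and in this graph $s$ has centrality $f_s+f_v$.

Reverse this graph, and delete the outgoing edges of its target $s$. A closed chain of length $k$ leaves behind $k-1$ nodes of weight zero, forming a path into $s$. Starting next to $s$, redirect these nodes one by one into the inner nodes of a longest chain of $D$. The centrality of $s$ does not change, and the result is the reversed bundle $D$.

So $f_s+f_v$ equals the centrality of the source in the bundle $D$. The paths from $s$ to $t$ in $N(K,K,D,D)$ have generating function $D/(1-K)$, so this network has the same type as the bundle. Hence $f_s+f_v=f_s$. ∎

**Lemma 13 (No Cycle).** *There is a function $g$ such that every inner node $v$ lying on no cycle, in a network of type $\tau$, satisfies $f_v=\sigma_{s,t}(v)\,g(\mathrm{dist}_{s,v},\mathrm{dist}_{v,t};\tau)$.*

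*Proof.* For $i,j\ge1$, mark a chain of length $i+j$ in a bundle $W=D+z^{i+j}$. Its node $i$ steps from $s$ has centrality $g(i,j;W):=\psi(z^i,0,z^j,D)$. By Absorb, this value is invariant under (β). Delay gives

$$g(i,j;W)=\psi(z^i+z^{i+1},0,z^j,(1+z)D).\tag{4}$$

Splitting $v$ in (4) gives

$$g(i,j;W)=g(i,j;(1+z)W)+g(i+1,j;(1+z)W).\tag{5}$$

Suppose first that $i\ge2$ and $i+j>d$. In (4), delete the chain $z^{i+1}$ by Absorb. The polynomial $(1+z)D$ has a chain of length $d+1$, so we may add $z^{i+j+1}$ to it. This gives the bundle $(1+z)W$, so $g(i,j;W)$ is invariant under (α). By Lemma 11 it depends only on the type, and we write it as $g(i,j;\tau)$.

Choose a bundle $W'$ of type $\tau$ with a chain of length $i+j-1$. One is obtained by multiplying $W$ by a power of $1+z$. Applying (5) repeatedly gives, for every $k$,

$$g(i-1,j;W')=g(i-1,j;(1+z)^kW')+k\,g(i,j;\tau).$$

Centralities are non-negative, so $g(i,j;\tau)=0$. The mirror argument covers $j\ge2$ and $i+j>d$.

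The last term of (5) therefore always vanishes. By Lemma 11, every $g(i,j;W)$ depends on $W$ only through its type.

Now let $v$ lie on no cycle. Eliminate all other inner nodes and split $v$ completely. This expresses $f_v$ as a sum of terms $g(i,j;\tau)$, one for each pair of an entering and a leaving chain, of lengths $i$ and $j$. The pairs with $i+j=d$ correspond to the shortest paths through $v$. All other terms vanish, except possibly $g(1,1;\tau)$ when $d=1$.

For this last case, take $D$ of type $\tau$. By Lemma 12, $\psi(z,z,D,D)=0$. Split off the piece of $v$ that receives the edge from $s$. This piece has centrality zero, lies on no cycle, and has an edge to $t$. Its sum contains the term $g(1,1;\tau)$, which is therefore zero. ∎

**Lemma 14 (Cycles).** *The formula of Lemma 13 holds for every inner node of a network.*

*Proof.* Eliminate the other inner nodes, obtaining $N(X,K,Y,D)$. We may assume $K\ne0$. Split $v$ into a piece receiving $X$ and a piece receiving $K$. The first lies on no cycle and carries all shortest paths through $v$. The second lies on no shortest path. So it suffices to prove that $\psi(X,K,Y,D)=0$ whenever $K\ne0$ and $v$ lies on no shortest path.

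For such a node, let $X_1$ be a non-empty part of $X$, and split off a piece that receives $X_1$. By Lemma 13 this piece has centrality zero. Eliminating it gives

$$\psi(X,K,Y,D)=\psi(X-X_1+X_1K,\;K,\;Y,\;D+X_1Y).\tag{6}$$

The type is unchanged, and $v$ still lies on no shortest path.

Call a non-zero polynomial *long* if all its chains are longer than $d$. By (6) and its mirror we may assume that $X$ and $Y$ are long. Then the network has the same type $\tau$ as the bundle $D$. Moreover, $\psi$ depends on $D$ only through $\tau$. This follows from Lemma 11, where (α) is performed by Delay followed by absorbing the chains $zX$. Write the value as $\psi_\tau(X,K,Y)$.

For long $X,X'$ and large $k$, Absorb and (6) give

$$\psi_\tau(X,K,Y)=\psi_\tau(X+X'K^k,K,Y)=\psi_\tau(X+X',K,Y).$$

The last expression is symmetric in $X$ and $X'$, so the value does not depend on $X$. By the mirror argument it does not depend on $Y$.

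Thus, when $v$ lies on no shortest path, $\psi$ depends only on $\tau$ and $K$. Choose $D$ of type $\tau$ and of large degree. The network $N(K,K,D,D)$ has type $\tau$, and its node $v$ lies on no shortest path. By Lemma 12, the common value is zero. ∎

*Proof of Theorem 2.* Let $G\in\mathcal G_t$, and let $s,v,t$ be distinct. By No Target Outlet we may add edges from $t$ to all nodes, which makes $G$ strongly connected. Create a copy $s'$ of $s$ with no incoming edges, and move the weight to it. Reverse the graph, create a copy $t'$ of the new source $t$ in the same way, and reverse again.

The result is a network from $s'$ to $t'$ in which $v$ has its original centrality. Its shortest paths correspond to those from $s$ to $t$ in $G$. By Lemma 14, $v$ has centrality zero unless it lies on one of them. If it does, then $d\ge2$ and the type is $(d,\sigma_{s,t},0)$. So the formula holds with

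$$\varphi(i,j,k)=g\big(i,j;(i+j,k,0)\big).$$

Reversing the bundle $kz^{i+j}$ shows that $\varphi(i,j,k)=\varphi(j,i,k)$. The converse is Lemma 9. ∎

## C Proof of Theorem 3

The stated measures are additive and satisfy the four axioms of Theorem 2, by Lemma 9. They satisfy Target Proxy because that operation only removes the last edge of every route.

Conversely, let $F$ satisfy the six axioms. By Target Proxy and No Target Outlet, padding preserves centralities. Padding the bundle $kz^{i+j}$ gives $\varphi(i,j,k)=\varphi(i,j+1,k)$. As $\varphi$ is symmetric in $i$ and $j$, it depends only on $k$. Write it as $\lambda(k)/k$.

The formula now holds for $b=\mathbb 1^s$ whenever $s,v,t$ are distinct. The other cases reduce to this one without changing the path counts:

- If $v=t\ne s$, padding makes $v$ an intermediary.
- If $v=s\ne t$, add edges from $t$ to all nodes and reverse the graph. This gives the previous case.
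- If $s=t$, padding makes the source differ from the target.

Additivity and non-negativity make $F$ linear in $b$, which completes the proof. ∎
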